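# Nested Random Spanning Forests and Graph Tikhonov Regularization Paths via Explicit Monotone Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging a signal over the trees of a random spanning forest (RSF) gives an unbiased estimate of its graph Tikhonov regularization at one value of the hyperparameter. We show how to sample the forests for all values at once so that they are nested. On a connected undirected weighted graph with $n$ nodes and $m$ edges, this takes one eigendecomposition and $O(mn^3)$ operations in exact real arithmetic. The result is a random Haar basis, in which an unbiased estimate of the whole regularization path of any signal is computed in $O(n)$ operations.

The sampler comes from an explicit monotone coupling of determinantal processes with ordered real symmetric kernels, which runs in cubic time on finite sets. Such couplings were known to exist by a non-constructive argument. A variant of the construction gives invariant monotone couplings when the kernels are equivariant under a countable group acting with finite stabilizers and finitely many orbits. In particular, the wired and free uniform spanning forests of every finitely generated Cayley graph admit an invariant monotone coupling.

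## I. Introduction

Data attached to the nodes of a network, such as sensor readings or class labels, are usually noisy or incomplete. A standard remedy is to penalize variations along the edges. The right amount of smoothing is rarely known in advance, so one needs the solution at many scales.

**Regularization paths.** Given a graph Laplacian $L$, a positive diagonal matrix $Q$ and $\mu>0$, the Tikhonov regularization of a signal $y$ is
$$\hat x_\mu=K_\mu y,\qquad K_\mu=(L+\mu Q)^{-1}\mu Q .$$
The curve $\mu\mapsto\hat x_\mu$ is the regularization path.

**Random spanning forests.** Pilavcı, Amblard, Barthelmé and Tremblay [1] proved that $K_\mu$ is the expectation of the operator that averages over the trees of a random forest $\Phi_\mu$. Among the directions they propose are a multilevel representation and a coupling across $\mu$ that yields the whole path.

**Coupled forests.** The available coupling is due to Avena and Gaudillière [2], and it is used for spectrum estimation in [3]. As $\mu$ decreases, its trees merge but also break apart. Its partitions are therefore not nested and do not form a multilevel decomposition. A nested construction is classical on the complete graph, where it is the additive coalescent [4].

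**Monotone couplings.** The edge set of $\Phi_\mu$ is a determinantal point process (DPP) whose kernel decreases with $\mu$. Extending an argument of Feder and Mihail [5], Lyons [6] and Borcea, Brändén and Liggett [7] showed that ordered kernels give stochastically ordered DPPs. By Strassen's theorem [8], one process can then be realized as a subset of the other. Nested forests thus exist on every finite graph.

This argument obtains the coupling from a flow problem of exponential size. To our knowledge, no polynomial-time sampler was known, even for the spanning trees of a general graph before and after contracting one edge. Lyons [6] asked for a natural or explicit coupling. Møller and O'Reilly [9] asked for a simulation procedure in the case of a DPP and its Palm version.

The lack of a construction also matters on infinite graphs. Benjamini, Lyons, Peres and Schramm [10] asked whether the wired and free uniform spanning forests of a Cayley graph have an *invariant* monotone coupling. Stochastic domination alone does not give one [11]. The answer is known to be positive for residually amenable groups [12] and, more generally, for sofic groups [13], by approximation with finite graphs.

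**Contributions.**

- We give a short exact algorithm for monotone coupling (Theorem 1). For finite DPPs with ordered real symmetric kernels, it has cubic cost (Theorem 2).
- On every finite connected undirected weighted graph, we sample all the forests $\Phi_\mu$ in polynomial time as a nested family (Theorem 3).
- We deduce unbiased estimators of the whole path and of other graph filters, and an error bound for the path that is uniform in $\mu$ and $y$ (Propositions 1 and 2).
- We construct invariant monotone couplings for ordered equivariant kernels, for any countable group acting with finite stabilizers and finitely many orbits (Theorem 4). This answers the question of [10] for all finitely generated groups.

The induction of Feder and Mihail conditions on an element that is chosen according to the event under study. Our main observation is that one *random* choice works for all events at once, and turns their inequality into an identity. The outcome is a martingale of measures, that is, a localization scheme in the sense of Eldan and Chen [14], [15].

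Costs are counted in exact real arithmetic, including square roots and uniform random draws. Sampling the nested forests costs more than diagonalizing $L$, so it is a preprocessing step. We make no claim of practical speed and report no experiments.

**Organization of the paper.** Section II recalls RSFs and DPPs. Section III constructs the couplings, and Section IV derives the estimators. Section V treats other graph problems, including infinite graphs. Section VI concludes.

## II. Background on RSFs

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be a connected simple undirected graph with positive weights, $n\ge2$ nodes and $m$ edges. Its incidence matrix $B$ has a row $b_e^\top=\sqrt{w_e}(\delta_i-\delta_j)^\top$ for each edge $e=(i,j)$, and $L=B^\top B$. Fix $Q=\operatorname{diag}(q_i)$ with all $q_i>0$, and write $q(A)=\sum_{i\in A}q_i$.

Let $u_0,\dots,u_{n-1}$ be a $Q$-orthonormal basis with $Lu_j=\lambda_jQu_j$ and $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. The vectors $v_j=Bu_j/\sqrt{\lambda_j}$, $j\ge1$, are orthonormal in $\mathbb R^{\mathcal E}$.

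### B. Useful properties of DPPs

Let $T$ be a real symmetric kernel on a countable set $E$, with $0\preceq T\preceq I$. A random set $X$ has law $\mathrm{DPP}(T)$ if $\mathbb P(A\subseteq X)=\det T_A$ for all finite $A$. We write $X_e$ for the indicator of $e\in X$. The complement of $X$ has law $\mathrm{DPP}(I-T)$. For finite $E$, we use two further standard facts [6], [16].

**Mixtures.** If $T$ is an orthogonal projection, then $|X|=\operatorname{rank}T$. In general, write $T=\sum_jt_jv_jv_j^\top$ with orthonormal $v_j$. Then $\mathrm{DPP}(T)$ is the mixture of the laws $\mathrm{DPP}(\sum_{j\in J}v_jv_j^\top)$, where $J$ contains each $j$ independently with probability $t_j$.

**Conditioning.** If $x\in\{0,1\}$ and $\mathbb P(X_e=x)>0$, then $X\setminus\{e\}$ given $X_e=x$ is a DPP with kernel
$$T^{e,x}_{fg}=T_{fg}-\frac{T_{fe}T_{eg}}{T_{ee}-1+x}.\tag{1}$$

Conditioning two DPPs on the *same* event preserves their order:
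$$T\preceq T'\ \Longrightarrow\ T^{e,x}\preceq (T')^{e,x},\tag{2}$$
whenever both sides are defined. For $x=1$, this follows from
$$z^\top T^{e,1}z=\min_t\,(z+t\delta_e)^\top T(z+t\delta_e).$$
For $x=0$, use $I-T^{e,0}=(I-T)^{e,1}$.

### C. Random spanning forests

The RSF $\Phi_\mu$ gives a rooted spanning forest $\phi$ a probability proportional to
$$\prod_{i\text{ root of }\phi}\mu q_i\ \prod_{e\in\phi}w_e .$$
Equivalently, it is a weighted random spanning tree of the graph extended by a node $\Gamma$, joined to each $i$ with weight $\mu q_i$. Given the edges, each tree picks its root independently, with probabilities proportional to $q_i$.

By the transfer current theorem [17], the edge set of $\Phi_\mu$ is a DPP with kernel
$$B(L+\mu Q)^{-1}B^\top=\sum_{j=1}^{n-1}\frac{\lambda_j}{\lambda_j+\mu}\,v_jv_j^\top .\tag{3}$$
Let $S(\phi)$ be the matrix that replaces a signal by its $q$-weighted mean on each tree of $\phi$. Proposition 2 of [1] states that
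$$\mathbb E[S(\Phi_\mu)]=K_\mu.\tag{4}$$

## III. Explicit monotone couplings

### A. The coupling algorithm

Let $\nu$ and $\nu'$ be laws on the subsets of a finite set $E$. A *pinning* $\sigma$ is an event that prescribes the presence or absence of some elements. We say that $\nu'$ *dominates $\nu$ under pinnings* if, whenever $\nu(\sigma)>0$ and $\nu'(\sigma)>0$,
$$p_e:=\nu(e\text{ is present}\mid\sigma)\ \le\ p'_e:=\nu'(e\text{ is present}\mid\sigma)\qquad\text{for all }e.\tag{5}$$

Sampling both sets element by element does not work in general: once they disagree, their conditional laws need not remain ordered. Algorithm 1 avoids this by copying every value it reads. A single copy biases the output, but the element to copy is drawn so that the biases cancel.

> **Algorithm 1** `Thin`
>
> **Input:** a sample $X$ of $\nu'$. Initially $\sigma$ is the empty pinning.
>
> 1. Compute the marginals $p_e,p'_e$ in (5), and set $U=\{e:0<p_e<1\}$.
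> 2. If $U=\emptyset$, return $Y=\{e:p_e=1\}$.
> 3. If some $e\in U$ has $p'_e=p_e$, draw $e$ uniformly among these. Otherwise draw $e\in U$ with probability proportional to
> $$\frac{p_e(1-p_e)}{p'_e-p_e}.$$
> 4. Extend $\sigma$ by pinning $e$ to the value $X_e$, and go to step 1.

**Theorem 1.** *Suppose that $\nu'$ dominates $\nu$ under pinnings, and that all sets in the support of $\nu$ have the same size. Then Algorithm 1 pins at most $|E|$ elements, its output $Y$ has law $\nu$, and $Y\subseteq X$ almost surely.*

*Proof.* An element of $U$ is not yet pinned, which gives the bound on the number of rounds. The algorithm sees $X$ only through $\sigma$. Hence, given its history, $X$ has law $\nu'(\cdot\mid\sigma)$, and $\nu'(\sigma)>0$ almost surely. Both values of an element of $U$ are possible under $\nu(\cdot\mid\sigma)$, so $\nu(\sigma)>0$ throughout. Thus (5) always applies. At termination, each $e\in Y$ has $p'_e\ge p_e=1$, so $Y\subseteq X$.

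Fix a set $A$, with indicators $A_e$. We show that $\nu(A\mid\sigma)$ is a martingale. Once zero, it stays zero, so assume that it is positive.

Suppose that $e$ is drawn. If $A_e=1$, then $\nu(A\mid\sigma)$ is multiplied by $1/p_e$ with probability $p'_e$, and by zero otherwise. If $A_e=0$, it is multiplied by $1/(1-p_e)$ with probability $1-p'_e$, and by zero otherwise. In both cases the expected factor is
$$1+\frac{p'_e-p_e}{p_e(1-p_e)}\,(A_e-p_e).\tag{6}$$
In the first case of step 3, this equals one. In the second case, let $Z$ be the sum of the weights. Averaging (6) over $e$ gives
$$1+\frac1Z\sum_{e\in U}(A_e-p_e).$$
Since $\nu(A\mid\sigma)>0$, we have $A_e=p_e$ outside $U$. The sum is therefore $|A|-\sum_{e\in E}p_e$, which vanishes because the size is constant under $\nu$.

At termination, $\nu(\cdot\mid\sigma)$ is the point mass at $Y$. Optional stopping gives $\mathbb P(Y=A)=\nu(A)$. ∎

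**A remark.** The algorithm uses no ordering of $E$. The coupling is thus invariant under every permutation that preserves both laws.

### B. Determinantal processes

**Theorem 2.** *Let $0\preceq T\preceq T'\preceq I$ be real symmetric kernels on a finite set $E$. From $X\sim\mathrm{DPP}(T')$, one can draw $Y\sim\mathrm{DPP}(T)$ in $O(|E|^3)$ operations such that*
$$Y\subseteq X,\qquad |X\setminus Y|\le\operatorname{rank}(T'-T).$$

*Proof.* Suppose first that both kernels are projections. By (2), $\mathrm{DPP}(T')$ dominates $\mathrm{DPP}(T)$ under pinnings. Both sizes are fixed, and they differ by $\operatorname{rank}(T'-T)$. Theorem 1 applies, and each round costs $O(|E|^2)$ by (1).

The general case reduces to this one by a Naimark dilation, as in [13]. Pivoted Cholesky factorization gives matrices of full row rank with
$$T=R_1^\top R_1,\qquad T'-T=R_2^\top R_2,\qquad I-T'=R_3^\top R_3 .$$
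Index their rows by disjoint sets $E_1,E_2,E_3$, and stack them into a matrix $V$. Then $V^\top V=I$, so
$$W=\begin{pmatrix}0&V^\top\\ V&I-VV^\top\end{pmatrix}$$
is a symmetric orthogonal matrix on $E\sqcup E_1\sqcup E_2\sqcup E_3$. Let $\Pi_k$ be the coordinate projection onto $E_k$. The projections
$$P=W\Pi_1W\ \preceq\ P'=W(\Pi_1+\Pi_2)W\tag{7}$$
have $T$ and $T'$ as their $E\times E$ blocks, and their ranks differ by $\operatorname{rank}(T'-T)$.

Extend $X$ to a sample of $\mathrm{DPP}(P')$, one element at a time, using (1). Apply the projection case, and intersect the output with $E$. ∎

Taking complements gives a procedure that draws $X$ from $Y$. The choice $T=T'-T'\delta_e\delta_e^\top T'/T'_{ee}$ gives the simulation procedure asked for in [9], for finite state spaces and real kernels.

### C. Nested forests

**Theorem 3.** *Let $\mathcal G$ and $Q$ be as in Section II-A. After one eigendecomposition, $O(mn^3)$ operations suffice to draw a spanning tree $\{e_1,\dots,e_{n-1}\}$ and thresholds $\tau_1>\dots>\tau_{n-1}>0$ such that, for every $\mu>0$,*
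$$F_\mu=\{e_k:\tau_k>\mu\}$$
*has the law of the edge set of $\Phi_\mu$. Roots can be assigned so that each rooted forest has the law of $\Phi_\mu$ and the root sets increase with $\mu$.*

*Proof.* Draw independent uniform variables $\xi_1,\dots,\xi_{n-1}$ on $(0,1)$, and put $t_j=\lambda_j(1-\xi_j)/\xi_j$. Then
$$\mathbb P(t_j>\mu)=\frac{\lambda_j}{\lambda_j+\mu}.$$
Sort these numbers decreasingly as $\tau_k=t_{j_k}$, and let $P_k=\sum_{l\le k}v_{j_l}v_{j_l}^\top$.

The matrix $P_{n-1}$ projects onto the range of $B$, so a sample $X^{n-1}$ of $\mathrm{DPP}(P_{n-1})$ is a weighted random spanning tree [17]. For $k=n-1,\dots,1$, apply Algorithm 1 to $X^k$, with $\nu'=\mathrm{DPP}(P_k)$ and $\nu=\mathrm{DPP}(P_{k-1})$. It removes exactly one edge $e_k$ and leaves a set $X^{k-1}$.

Given $\xi$, each $X^k$ has law $\mathrm{DPP}(P_k)$. Hence, given $\xi$, the set $F_\mu$ is a DPP with kernel $\sum_{j:t_j>\mu}v_jv_j^\top$. By the mixture property, its unconditional kernel is (3).

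To assign roots, start with isolated nodes and insert $e_1,e_2,\dots$ in order. When trees $A$ and $A'$ merge, keep the root of $A$ with probability $q(A)/q(A\cup A')$, and that of $A'$ otherwise. By induction, given all edges and thresholds, the roots at each stage are independent and distributed proportionally to $q$ within their trees.

Every kernel used is a principal submatrix of $BCB^\top$ for some $n\times n$ matrix $C$. For $P_k$, take $C=\sum_{l\le k}u_{j_l}u_{j_l}^\top/\lambda_{j_l}$. The update (1) becomes
$$C\leftarrow C-\frac{Cb_eb_e^\top C}{b_e^\top Cb_e-1+x}.$$
It costs $O(n^2)$, and all marginals are then read in $O(m)\subseteq O(n^2)$ operations. The initial tree and each of the $n-1$ calls need at most $m$ rounds. ∎

We call the output a *hierarchy*. It takes $O(n)$ memory.

## IV. RSF based estimators of the path

### A. Estimation in a random Haar basis

Let $A_k,A'_k$ be the trees of $\{e_1,\dots,e_{k-1}\}$ joined by $e_k$, and set
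$$\psi_k=\sqrt{\frac{q(A_k)q(A'_k)}{q(A_k)+q(A'_k)}}\left(\frac{\mathbf 1_{A_k}}{q(A_k)}-\frac{\mathbf 1_{A'_k}}{q(A'_k)}\right).$$
With $u_0$, these vectors form a $Q$-orthonormal Haar basis of the kind used in [18]. Inserting $e_k$ removes the direction $\psi_k$ from the space of signals that are constant on trees. Therefore
$$S_\mu:=S(F_\mu)=u_0u_0^\top Q+\sum_{k:\tau_k\le\mu}\psi_k\psi_k^\top Q.\tag{8}$$
Accumulating sums along the merges computes all coefficients $\psi_k^\top Qy$ in $O(n)$ operations. They encode the whole path $\mu\mapsto S_\mu y$. Any point of it is recovered in $O(n)$ operations by the reverse pass.

**Proposition 1.** *For every $\mu>0$, $\mathbb E[S_\mu]=K_\mu$. More generally, if $\int_0^\infty|a(t)|(1+t)^{-2}dt<\infty$, then*
$$\mathbb E\Big[\sum_ka(\tau_k)\,\psi_k\psi_k^\top Q\Big]=g(Q^{-1}L),\qquad g(\lambda)=\int_0^\infty\frac{\lambda\,a(t)}{(\lambda+t)^2}\,dt .$$

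*Proof.* The first claim follows from Theorem 3 and (4). By (8), the expectation of the matrix-valued measure with mass $\psi_k\psi_k^\top Q$ at $\tau_k$ then has distribution function
$$\mu\longmapsto\sum_{j\ge1}\frac{\mu}{\lambda_j+\mu}\,u_ju_j^\top Q.$$
Its density at $t$ is $\sum_{j\ge1}\lambda_j(\lambda_j+t)^{-2}u_ju_j^\top Q$. Integrating $a$ against it gives the formula. The assumption on $a$ ensures that $\mathbb E\sum_k|a(\tau_k)|<\infty$. ∎

For example, $a(t)=t^s\sin(\pi s)/(\pi s)$ gives $g(\lambda)=\lambda^s$ for $\lambda>0$ and $0<|s|<1$. All these fractional powers are thus averages of operators that are diagonal in the same random Haar basis.

### B. Uniform accuracy and parameter selection

Because the forests are nested, $S_\mu$ increases with $\mu$. This gives a bound that does not depend on the weights or on the range of $\mu$.

**Proposition 2.** *Let $\bar S_\mu$ be the mean of $S_\mu$ over $N$ independent hierarchies, and let $\|\cdot\|_Q$ be the operator norm for the $Q$-inner product. For $0<\varepsilon<1$,*
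$$\mathbb P\Big(\sup_{\mu>0}\|\bar S_\mu-K_\mu\|_Q>\varepsilon\Big)\le\frac{4n^2}{\varepsilon}\,e^{-N\varepsilon^2/32}.$$

*Proof.* Conjugate by $Q^{1/2}$, so that all matrices are symmetric. The trace of $K_\mu$ increases continuously from $1$ to $n$. Choose a grid $0=\mu_0<\dots<\mu_r=\infty$, with at most $2n/\varepsilon$ interior points, on which the trace grows by at most $\varepsilon/2$ per step. Then $0\preceq K_{\mu_{j+1}}-K_{\mu_j}\preceq(\varepsilon/2)I$. The error is zero at the two endpoints, understood as limits.

The matrix Hoeffding inequality [19] states that independent centered symmetric $n\times n$ matrices $Z_1,\dots,Z_N$ of norm at most one satisfy
$$\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge t\Big)\le2n\,e^{-t^2/(8N)}.$$
Hence, outside an event of the stated probability, the error is at most $\varepsilon/2$ at every grid point. For $\mu_j\le\mu\le\mu_{j+1}$, monotonicity then gives
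$$-\varepsilon I\preceq\bar S_{\mu_j}-K_{\mu_{j+1}}\preceq\bar S_\mu-K_\mu\preceq\bar S_{\mu_{j+1}}-K_{\mu_j}\preceq\varepsilon I .\qquad∎$$

The signal and the hyperparameter may therefore be chosen after the hierarchies are drawn.

**Stein's unbiased risk estimate.** Take $Q=I$, noise variance $\sigma^2$ and one hierarchy. When $F_\mu$ has $r$ edges, the score used in [1] equals
$$n\sigma^2+\sum_{k\le r}\big((\psi_k^\top y)^2-2\sigma^2\big).$$
Its exact minimum over all $\mu>0$ is found in $O(n)$ operations, with no grid search.

## V. Couplings for other graph problems

### A. Changing a weight or adding a label

**Proposition 3.** *In a connected weighted multigraph with $m$ edges, change the weight of an edge $e$ that is neither a loop nor a bridge. The old and new weights may be $0$ (forbidden) or $\infty$ (forced). Let $r$ and $r'$ be the probabilities that the random spanning tree contains $e$ before and after the change.*

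*A sample of the old law can be turned into a sample of the new law in $O(m^3)$ operations, by exchanging at most one edge for another. The tree changes with probability $|r-r'|$, which is the least possible.*

*Proof.* The laws of the remaining edges, given that $e$ is present or absent, do not depend on $w_e$. By (1), they are DPPs with kernels $T^{e,1}\preceq T^{e,0}$, where $T$ is the kernel of the tree for $w_e=1$. Their sizes are fixed and differ by one.

If $r'>r$ and $e$ is absent, then with probability $(r'-r)/(1-r)$ insert $e$ and remove another edge by Algorithm 1. This gives the required mixture of the two conditional laws. If $r'<r$, do the same with complements. Any coupling must change the status of $e$ with probability at least $|r-r'|$. ∎

In label propagation, the forest is rooted at the labeled nodes [1]. Labeling a new node $i$ raises $q_i$ from $0$ to $\infty$. The forest is then updated exactly by cutting one edge on the path from $i$ to its former root.

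### B. Nested sampling sets

Take $Q=I$. A $k$-bandlimited signal is determined by its values on a sample of the DPP with kernel $\sum_{j<k}u_ju_j^\top$ [20]. Applying Theorem 2 for $k=n-1,\dots,1$ orders the nodes, in $O(n^4)$ operations, so that the first $k$ have this law for every $k$. Raising the bandwidth by one thus requires one new measurement and discards none.

### C. Infinite graphs

Let a countable group $\mathbb G$ act on a countable set $E$. Two kernels are *equivariant* if, for each $\gamma\in\mathbb G$, both commute with a common operator of the form $\delta_e\mapsto\pm\delta_{\gamma e}$. The signs may depend on $e$, which allows for edge orientations.

**Theorem 4.** *Suppose that the action has finite stabilizers and finitely many orbits. Let $0\preceq T\preceq T'\preceq I$ be equivariant real symmetric kernels on $\ell^2(E)$. Then there is a $\mathbb G$-invariant law of pairs $(X,Y)$ with $X\sim\mathrm{DPP}(T')$, $Y\sim\mathrm{DPP}(T)$ and $Y\subseteq X$.*

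One cannot pick a single element of an infinite set in an invariant way. We therefore observe all elements weakly, with a precision roughly proportional to $1/(p'_e-p_e)$, as in Algorithm 1. Noisy observations of this kind come from stochastic localization [14], and were used for factors of i.i.d. processes in [21]. The recent preprint [22] shows that invariant DPPs are such factors; that result is not used here.

*Proof.* Apply the dilation (7), with operator square roots as the $R_k$ and with copies of $E$ as the $E_k$. It preserves the hypotheses. We may thus assume that the kernels are projections $P\preceq P'$.

**Step 1: tilted projections.** We identify a bounded function on $E$ with a diagonal operator. For real $h\in\ell^\infty(E)$, the orthogonal projection onto $e^{h/2}\operatorname{range}(P)$ is
$$P_h=e^{h/2}P\big(I+P(e^h-I)P\big)^{-1}Pe^{h/2}.\tag{9}$$
It has the following properties.

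(a) We have $P_h\preceq P'_h$ and $(P_h)_z=P_{h+z}$. Adding a constant to $h$ does not change $P_h$.

(b) If $h_j\to h$ boundedly and pointwise, then $P_{h_j}\to P_h$ strongly. Indeed, the inverses in (9) are uniformly bounded.

(c) For finitely supported $z$, $\mathrm{DPP}(P_{h+z})$ has density proportional to $\exp(\sum_ez_eY_e)$ with respect to $\mathrm{DPP}(P_h)$.

To check (c), take $h=0$ by (a). For finitely supported $\varphi$, a DPP satisfies $\mathbb E\prod_{e\in Y}(1+\varphi_e)=\det(I+\varphi P)$. The claim follows because (9) gives
$$\det(I+\varphi P_z)=\frac{\det\big(I+(e^z(1+\varphi)-1)P\big)}{\det\big(I+(e^z-1)P\big)}.$$

**Step 2: a uniform expansion.** Fix a finite set $A$, and let $f(h)=\det(P_h)_A$. Write $p_e=(P_h)_{ee}$ and $p'_e=(P'_h)_{ee}$. By (9),
$$f(h+z)=\det\Big[e^zP_h\big(I+P_h(e^z-I)P_h\big)^{-1}P_h\Big]_A .$$
For complex $z$ with $\|z\|_\infty\le1/3$, we have $\|e^z-I\|<1/2$. The right side is then analytic in $z$ and bounded by $3^{|A|}$. Cauchy's estimates give
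$$f(h+z)=f(h)+f_1(z)+f_2(z)+O_A(\|z\|_\infty^3),\tag{10}$$
where $f_1$ is linear, $f_2$ is quadratic, and $f_j(z)=O_A(\|z\|_\infty^j)$. All these bounds are uniform in $h$.

By the Neumann series, $f_1$ and $f_2$ are polynomials in finitely many entries of products of $P_h$ and $z$. They are therefore continuous under bounded pointwise convergence of $z$. Setting $c_e=f_1(\delta_e)$, we obtain
$$f_1(z)=\sum_ec_ez_e,\qquad\sum_e|c_e|=O_A(1),\qquad\sum_ec_e=0.\tag{11}$$
The last identity comes from (a). It replaces the fixed size assumption of Theorem 1.

In the rest of this step, covariances are taken under $\mathrm{DPP}(P_h)$. By (c),
$$f(h+t\delta_e)=f(h)+\frac{e^t-1}{1+(e^t-1)p_e}\operatorname{Cov}(\mathbf 1_{A\subseteq Y},Y_e).$$
Hence
$$c_e=\operatorname{Cov}(\mathbf 1_{A\subseteq Y},Y_e),\qquad f_2(\delta_e)=(\tfrac12-p_e)c_e .\tag{12}$$

Let $\kappa(s,e)=|\operatorname{Cov}(Y_s,Y_e)|$. It equals $(P_h)_{se}^2$ for $s\ne e$, and $p_e(1-p_e)$ for $s=e$. We have
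$$|c_e|\le\sum_{s\in A}\kappa(s,e),\qquad\sum_{s\in E}\kappa(s,e)=2p_e(1-p_e).\tag{13}$$
The equality follows from $P_h^2=P_h$. For $e\in A$, the inequality follows from $c_e=f(h)(1-p_e)$ and $f(h)\le p_e$. For $e\notin A$, we have $c_e=-v^\top\operatorname{adj}((P_h)_A)\,v$ with $v=((P_h)_{se})_{s\in A}$, and this adjugate lies between $0$ and $I$.

**Step 3: the observations.** Fix $0<\eta\le1$ and $0<\varepsilon\le\sqrt\eta/10$. Draw $X\sim\mathrm{DPP}(P')$ and set $h^0=0$. At round $k$, evaluate $p,p'$ at $h^k$ and put
$$\theta_e=\frac{\varepsilon}{\sqrt{p'_e-p_e+\eta}} .$$
Given $X$ and the past, draw independent signs $\zeta_e\in\{-1,1\}$ with means $\theta_e(2X_e-1)$. Set
$$h^{k+1}=h^k+z,\qquad z_e=2\zeta_e\operatorname{artanh}\theta_e .$$
Note that $\|z\|_\infty<1/3$ and that the whole process has a $\mathbb G$-invariant law.

Let $\mathcal F_k$ be generated by the signs drawn before round $k$. Given $\mathcal F_k$, the law of $X$ is $\mathrm{DPP}(P'_{h^k})$. To see this by induction, note that $z_e$ is the log-likelihood ratio of $\zeta_e$ between $X_e=1$ and $X_e=0$. Reveal the signs of a round one at a time, apply Bayes' rule and (c), and pass to the limit by martingale convergence and (b).

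Fix $e$, and let $Z_k=\exp(-(2X_e-1)h^k_e/2)$. Direct calculation gives
$$\mathbb E[Z_{k+1}\mid X,\mathcal F_k]=\sqrt{1-\theta_e^2}\,Z_k\le(1-\theta_e^2/2)Z_k,$$
and the arithmetic-geometric mean inequality gives
$$\mathbb E[Z_k\mid\mathcal F_k]\ge2\sqrt{p'_e(1-p'_e)}\ge p'_e(1-p'_e).$$
Telescoping, and using $\theta_e^2\ge\varepsilon^2/2$, we find
$$\sum_{k\ge0}\mathbb E\big[\theta_e^2p'_e(1-p'_e)\big]\le2,\qquad\mathbb E\big[p'_e(1-p'_e)\big]\le e^{-k\varepsilon^2/4},\tag{14}$$
where each term is evaluated at round $k$.

**Step 4: the biases cancel.** Given $X$ and $\mathcal F_k$, the $z_e$ are independent. Their means are $\bar z_e=2\theta_e^2(2X_e-1)+O_\eta(\varepsilon^4)$, and their variances are $4\theta_e^2+O_\eta(\varepsilon^4)$. The conditional expectation of $f_2(z)$ is
$$f_2(\bar z)+\sum_ef_2(\delta_e)\operatorname{Var}(z_e).$$
This holds for finite truncations of $z$, and then by dominated convergence. Also $f_2(\bar z)=O_{A,\eta}(\varepsilon^4)$. Averaging over $X$ and using (10)–(12),
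$$\begin{aligned}
\mathbb E[f(h^{k+1})-f(h^k)\mid\mathcal F_k]
&=4\sum_ec_e\theta_e^2(p'_e-p_e)+O_{A,\eta}(\varepsilon^3)\\
&=-4\eta\sum_ec_e\theta_e^2+O_{A,\eta}(\varepsilon^3).
\end{aligned}\tag{15}$$
The second line uses $\theta_e^2(p'_e-p_e)=\varepsilon^2-\eta\theta_e^2$ and $\sum_ec_e=0$.

We bound the remaining sum by mass transport. The function $M(s,e)=\mathbb E[\theta_e^2\kappa(s,e)]$ satisfies $M(\gamma s,\gamma e)=M(s,e)$. Let $\mathcal O$ be a set of orbit representatives, and let $C_0$ be the largest order of a stabilizer. Then
$$\sum_eM(s,e)\le\sum_{o\in\mathcal O}\sum_{\gamma\in\mathbb G}M(\gamma^{-1}s,o)\le C_0\sum_{o\in\mathcal O}\sum_eM(e,o).$$
With (13), this yields
$$\mathbb E\sum_e|c_e|\theta_e^2\le2C_0|A|\sum_{o\in\mathcal O}\mathbb E\big[\theta_o^2p_o(1-p_o)\big].$$
Since $p_o(1-p_o)\le p'_o(1-p'_o)+(p'_o-p_o)$, we also have
$$\theta_o^2p_o(1-p_o)\le\theta_o^2p'_o(1-p'_o)+\varepsilon^2 .$$
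Fix $t>0$ and sum (15) over $k<k^*=\lceil t/\varepsilon^2\rceil$. By (14),
$$\big|\mathbb Ef(h^{k^*})-f(0)\big|\le8C_0|A||\mathcal O|\,\eta\,(t+3)+O_{A,\eta,t}(\varepsilon).\tag{16}$$

**Step 5: the limit.** Given $\mathcal F_{k^*}$, draw $Y\sim\mathrm{DPP}(P_{h^{k^*}})$ independently of $X$. The law of $(X,Y)$ is invariant, $X$ has law $\mathrm{DPP}(P')$, and $\mathbb P(A\subseteq Y)=\mathbb Ef(h^{k^*})$. By (14),
$$\mathbb P(e\in Y\setminus X)=\mathbb E[p_e(1-p'_e)]\le\mathbb E[p'_e(1-p'_e)]\le e^{-t/4}.$$
Invariant laws on $\{0,1\}^E\times\{0,1\}^E$ form a weakly compact set. Take subsequential limits as $\varepsilon\to0$, then $\eta\to0$, then $t\to\infty$. In the limit $Y\subseteq X$. By (16), $\mathbb P(A\subseteq Y)=\det P_A$ for every finite $A$, so $Y\sim\mathrm{DPP}(P)$. ∎

**Corollary 1.** *On a Cayley graph of any group with a finite generating set, the wired uniform spanning forest has a group-invariant coupling as a subset of the free one. There are also edge thresholds $(\tau_e)$, with invariant law, such that $\{e:\tau_e>\mu\}$ has law $\mathrm{DPP}(B(L+\mu I)^{-1}B^\top)$ for every $\mu>0$.*

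*Proof.* The wired and free forests are the DPPs of the projections onto the closed star space and onto the orthogonal complement of the finite cycles, respectively [10]. The first space is contained in the second, and both projections are equivariant. Theorem 4 applies.

For finitely many values of $\mu$, couple consecutive laws by Theorem 4. Glue these couplings by conditional independence over their common marginals, which preserves invariance. Compactness gives an invariant nested family $(F_\mu)$ indexed by the positive rationals. Set $\tau_e=\sup\{\mu:e\in F_\mu\}$, with $\sup\emptyset=0$. Then $\{e:\tau_e>\mu\}=\bigcup_{\mu'>\mu}F_{\mu'}$ has the stated law, because the kernel is continuous in $\mu$. ∎

## VI. Conclusion

On a finite connected undirected graph, the forests behind Tikhonov regularization can be sampled exactly as the level sets of one labeled spanning tree. This gives a multilevel representation and an unbiased estimate of the whole regularization path together. The underlying coupling needs only conditional marginals. It applies to all finite DPPs with ordered real symmetric kernels, and its invariant version needs no approximation of the group by finite graphs.

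Two questions remain. The first is whether a hierarchy can be sampled at a cost close to that of a single forest. The second is whether the limits in Theorem 4 can be avoided, so that the coupling itself is a factor of an i.i.d. process.
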